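\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\stitle}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\adom}{\mathit{adom}}
\newcommand{\edb}{\mathit{edb}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\Goal}{\mathit{Goal}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dlneg}{\textsc{datalog}$^\neg$}

\title{The Price of Avoiding Broadcast: A Dichotomy for\\ Guarded Datalog on Oblivious Hashing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Data-parallel systems} route a record by hashing its key, and treat broadcast as an expensive exception. In the hashing transducer networks of Interlandi and Tanca, a specification is \emph{restricted} if it cannot broadcast, and \emph{oblivious} if it reads neither node identifiers nor the clock. We ask how much communication a query needs under these two conditions. As in that model, rounds are synchronous, local queries are generic (they use no constants and no order on values), and one specification must be correct for all clusters and hash functions.

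We answer the question, up to a logarithmic factor, for all \emph{guarded} Datalog programs with stratified negation and without nullary relations. If the program has a property that we call \emph{local monotonicity}, then $O(m)$ communicated facts suffice on inputs of size $m$. Otherwise $O(m^2)$ facts suffice, and every oblivious restricted specification needs $\Omega(m^2/\log m)$ in the worst case, even on inputs of bounded degree. It needs $\Omega(m^2/\log^2 m)$ already on two nodes, where broadcasting the whole input would cost $2m$. Deciding which case holds is \textsc{2ExpTime}-complete.

We also show that a stratified Datalog query without nullary relations has an oblivious restricted specification exactly when it distributes over components. This covers connected programs that negate a recursive predicate, which had been argued to require broadcast.
\end{abstract}

\section{Introduction}

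The theory of declarative networking relates the logical form of a query to the coordination needed to evaluate it. Its central result, the CALM theorem, identifies the coordination-free queries of asynchronous networks with the monotone ones \citep{Hel10,ANV13}. \citet{IT18} carried this line of work over to bulk synchronous systems in the style of MapReduce and Spark. In their \emph{hashing transducer networks}, a fact is delivered to the nodes obtained by hashing its key values, and a fact with an empty key is delivered to everyone. They single out the \emph{restricted} specifications, in which no key is empty, as the ones of interest for parallel processing.

In their taxonomy, the limit of restricted computation is negation applied after recursion. Consider the query that returns the vertices of a graph that cannot be reached from any source. Before it outputs a vertex, a node must be sure that the search will never arrive there. Interlandi and Tanca argue that such knowledge requires broadcast, together with the relations that identify the nodes of the cluster. A specification that does without those relations, and without the clock, is called \emph{oblivious}.

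Our starting point is that this limit can be crossed. Termination need only be detected within a connected component of the data, and a node can do so by collecting the component until it stops growing. The method is oblivious and restricted, but it communicates quadratically many facts. Since the reason to avoid broadcast is to save communication, this raises a question that, to our knowledge, has not been asked: \emph{for which queries is it cheap to avoid broadcast?}

We study the question for \emph{guarded} programs, in which every rule has an input atom containing all its variables. They allow recursion and any number of strata of negation, and a single machine evaluates them in linear time \citep{GGV02}. Superlinear communication therefore cannot be blamed on large joins or large outputs. We find that only two behaviors occur. Either linear communication suffices, or collecting entire components is optimal in the worst case, up to a logarithmic factor. The two cases are separated by a weak form of monotonicity: answers must survive every extension of the input whose effects no single value can recognize as unfounded.

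\stitle{Contributions}: Throughout, programs are stratified and have no constants or nullary relations, local queries are generic, and $m$ is the number of input facts.
\begin{enumerate}
\item A \dlneg{} query has an oblivious restricted specification iff it distributes over components, and then $O(m^2)$ communication suffices (Theorem~\ref{th:power}).
\item We introduce \emph{local monotonicity} (Definition~\ref{df:lm}), and give every locally monotone guarded program an oblivious restricted specification with $O(m)$ communication (Proposition~\ref{pr:linear}).
\item For every other guarded program, all oblivious restricted specifications communicate $\Omega(m^2/\log m)$ facts in the worst case. On any fixed number $p\ge 2$ of nodes, every node can be forced to receive $\Omega(m^2/\log^2 m)$ facts in one round. These bounds allow unlimited rounds and local computation. Together with the previous item they give our main result, Theorem~\ref{th:main}.
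\item Local monotonicity of guarded programs is \textsc{2ExpTime}-complete (Theorem~\ref{th:decide}).
\end{enumerate}

\stitle{Applications}: Consider a compiler that translates guarded rules into plans made of generic local operators and keyed shuffles. Our criterion tells it when a plan with linear communication exists. Such a plan never waits for a stratum to terminate, although the program may negate recursive predicates. When the criterion fails, no rewriting within that plan language avoids nearly quadratic communication, and the compiler needs a further primitive such as a broadcast or a designated coordinator.

\stitle{Organization}: Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:power} determines what can be computed without broadcast. Section~\ref{sec:lm} introduces local monotonicity. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, which Section~\ref{sec:dich} combines. Related work and conclusions follow.

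\section{Preliminaries}\label{sec:prelim}

\subsection{Facts and Instances}

Facts take their values from a countably infinite set $\mathbf{dom}$, and an \emph{instance} is a finite set of facts. Input, intensional and output relations have positive arity. We write $\adom(X)$ for the set of values in a fact or a set of facts $X$. A fact $F$ lies \emph{inside} a set $c$ of values if $\adom(F)\subseteq c$, and $X|c$ is the set of facts of $X$ inside $c$. A \emph{bag} of an instance $I$ is a set $\adom(F)$ with $F\in I$. The \emph{degree} of $I$ is the largest number of its facts that contain one value.

Two values are \emph{neighbors} if they share a bag. The \emph{components} of $I$ are its restrictions to the connected components of this graph. A query $\Q$ \emph{distributes over components} if $\Q(I)$ is always the union of the sets $\Q(C)$ over the components $C$ of $I$. All queries are \emph{generic}: they commute with the permutations of $\mathbf{dom}$, and $\adom(\Q(I))\subseteq\adom(I)$.

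\subsection{Programs}

A \emph{program} $\Pi$ is a safe, constant-free, stratified \dlneg{} program with a designated intensional relation $\Goal$. Its stratified model on input $I$, including $I$ itself, is $\Pi(I)$. Its query $\Q$ returns the $\Goal$ facts of $\Pi(I)$. We call $\Pi$ \emph{guarded} if each rule has a positive extensional atom, its \emph{guard}, that contains all the variables of the rule. In that case every fact of $\Pi(I)$ lies inside a bag of $I$.

Let $M$ be a set of facts, and $\edb(M)$ its extensional part. A ground rule \emph{fires} in $M$ if its positive body facts belong to $M$ and its negated ones do not. The set $M$ is \emph{closed} if it contains the head of every ground rule that fires in it. For $X\subseteq M$, let $\cl_M(X)$ be the least set $Y\supseteq X$ that contains the head of every ground rule that fires in $M$ and has all its positive body facts in $Y$. A stratified program has a unique stable model, namely its stratified model \citep{GL88}. In our notation,
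\begin{equation}\label{eq:stable}
M=\Pi(I)\quad\text{iff}\quad \edb(M)=I,\ \ M\text{ is closed, and } M\subseteq \cl_M(I).
\end{equation}
By safety, every restriction $M|c$ of a closed set is closed.

\subsection{Hashing Transducer Networks}

We use the \emph{bsp} model of \citet[Sections 3 and 4]{IT18}. A \emph{specification} gives one transducer, which is run by every node in rounds $0,1,2,\dots$ The state of a node consists of its fragment of the input, its memory and its output so far. Memory and output are initially empty, and memory relations may be nullary. In each round the node applies fixed generic queries to its state and its \emph{inbox}, the set of facts just received. These queries determine the facts to insert into memory, to delete from it, to output and to send. Output cannot be retracted. A specification is \emph{inflationary} if it never deletes, and is a \dlneg{}-specification if its local queries are written in that language.

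The model also provides relations \texttt{Id}, \texttt{All} and \texttt{Time}, holding the node's identifier, the set of nodes and the round number. An \emph{oblivious} specification reads none of them.

Every communication relation has a key, formed by its first $k\ge 0$ positions. A \emph{configuration} consists of a finite set $N$ of nodes, a distribution that places each input fact on at least one node, and hash functions $h_1,h_2,\ldots:\mathbf{dom}\to N$. A fact $R(u_1,\dots,u_a)$ sent in round $t$ is in the inbox of the nodes $h_1(u_1),\dots,h_k(u_k)$ in round $t+1$. If $k=0$, it is broadcast to all nodes. A specification is \emph{restricted} if $k\ge1$ for all communication relations. It \emph{computes} $\Q$ if, for every configuration and every input $I$, the facts that are ever output form the set $\Q(I)$.

\begin{definition}
The \emph{cost} of a run is the sum of the sizes of the inboxes, over all nodes and rounds.
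\end{definition}

Our upper bounds use only keys of length one and hold in every configuration. Our lower bounds use configurations with $h_1=h_2=\cdots$. In both cases we write $h$ for $h_1$ and call $h(v)$ the \emph{owner} of $v$. We specify $h$ only on the input values; the remaining values can be used to make it surjective. Constants in asymptotic bounds depend on the program.

As a baseline, every \dlneg{} query can be computed on $p$ nodes at cost $pm$ by an oblivious specification that broadcasts the input once \citep[Lemma 1]{IT18}.

\section{Computation without Broadcast}\label{sec:power}

\begin{example}\label{ex:tc}
The following program returns the pairs of $T$ that are not joined by an $E$-path.
\begin{align*}
&C(x,y)\leftarrow E(x,y).\qquad C(x,z)\leftarrow C(x,y),E(y,z).\\
&\Goal(x,y)\leftarrow T(x,y),\neg C(x,y).
\end{align*}
\citet[Section 4.4.2]{IT18} present it as a connected query with no restricted specification. The proof of their Theorem 2 further argues that programs of this shape need \texttt{Id} and \texttt{All}. Both arguments assume that the nodes must learn that the recursion has ended \emph{everywhere}. The query distributes over components, however, so the next theorem shows that neither broadcast nor those relations are needed (Contribution 1).
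\end{example}

\begin{theorem}\label{th:power}
The query $\Q$ of a program is computed by an oblivious restricted specification iff it distributes over components. In that case it is computed at cost $O(m^2)$ by an oblivious, restricted, inflationary \dlneg{}-specification.
\end{theorem}

\begin{proof}
Suppose that an oblivious restricted specification computes $\Q$. Given a nonempty input, use one node per component, and let that node hold the facts and own the values of the component. By induction on rounds, each node sends facts only to itself. It therefore behaves as in the one-node run on its component, and so $\Q$ distributes over components.

For the converse, nodes exchange pairs $(v,F)$ with key $v$, where $F$ is an input fact. In round $0$, each input fact $F$ is sent as $(v,F)$ for every $v\in\adom(F)$. We call this step the \emph{shuffle}. After it, the owner of $v$ knows the neighbors of $v$. Nodes store all pairs they receive. When $(v,F)$ is received for the first time, its receiver sends $(u,F)$ for every neighbor $u$ of $v$.

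Let $d(v,F)$ be the distance from $v$ to the nearest value of $F$. By induction, $(v,F)$ is first received in round $d(v,F)+1$. If some fact is at distance $d\ge1$ from $v$, then the fact supplying the last edge of a shortest path to it is at distance $d-1$. Hence, in any round $t\ge 1$ that brings no new pair with key $v$, the stored pairs with key $v$ describe the entire component of $v$. The owner then outputs the result of $\Q$ on that component. It does so for all such $v$ at once, by running the program with an additional argument $v$ in every atom. The union of these outputs is $\Q(I)$.

The distances of two neighbors from $F$ differ by at most one, so each pair is received in at most three rounds. The cost is at most $3m\,|\adom(I)|=O(m^2)$.
\end{proof}

\section{Local Monotonicity}\label{sec:lm}

From now on, $\Pi$ denotes a guarded program and $\Q$ its query, unless stated otherwise.

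\subsection{Locally Founded Sets}

Suppose that we see only the part $M=\Pi(J)|U$ of a model. Some facts of $M$ may owe their presence to input outside $U$. The owner of a value $v$ can try to detect this. It checks the derivations of the facts that contain $v$, and takes all other facts on trust. We are interested in the situation in which every such check succeeds.

\begin{definition}\label{df:lm}
Let $J$ be an input instance, $U\subseteq\adom(J)$ and $M=\Pi(J)|U$. The set $U$ is \emph{locally founded} in $J$ if, for every $v\in U$,
\[
M\subseteq \cl_M\bigl(\edb(M)\cup\{F\in M: v\notin\adom(F)\}\bigr).
\]
The program $\Pi$ is \emph{locally monotone} if $\Q(J|U)\subseteq\Q(J)$ whenever $U$ is locally founded in $J$.
\end{definition}

If $U$ is locally founded, then every intensional fact of $M$ is the head of a ground rule that fires in $M$. To see this, apply the definition to any value of the fact.

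\begin{example}\label{ex:unreach}
The unreachable vertices of a graph are computed by
\[
R(x)\leftarrow S(x).\qquad R(y)\leftarrow E(x,y),R(x).\qquad \Goal(x)\leftarrow V(x),\neg R(x).
\]
Let $J=\{V(a),E(a,b),E(b,a),E(s,a),S(s)\}$ and $U=\{a,b\}$. The intensional facts of $M$ are $R(a)$ and $R(b)$. Each is derived from the other, so $U$ is locally founded. Since $\Goal(a)\in\Q(J|U)\setminus\Q(J)$, the program is not locally monotone.
\end{example}

\begin{example}\label{ex:allpred}
Keep the rules for $R$, and ask for the vertices all of whose predecessors are reachable:
\[
B(y)\leftarrow E(x,y),\neg R(x).\qquad \Goal(y)\leftarrow V(y),\neg B(y).
\]
This program also negates a recursive predicate, but it is locally monotone. Suppose that $U$ is locally founded and that $\Goal(y)\in\Q(J|U)\setminus\Q(J)$. Then $B(y)\in M$, so there is a fact $E(x,y)\in J|U$ with $R(x)\notin\Pi(J)$. As $R$ is monotone, $R(x)\notin\Pi(J|U)$. Thus $B(y)\in\Pi(J|U)$, a contradiction.
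\end{example}

\begin{example}\label{ex:pivot}
Add the same new first argument $z$ to every atom of Example~\ref{ex:unreach}, so that the input is a family of graphs indexed by $z$. This program is locally monotone. Indeed, the condition of Definition~\ref{df:lm} at the value $z$ forces each fact $R(z,x)\in M$ to have a derivation from $J|U$ alone.
\end{example}

\stitle{Remarks}: $(i)$ Requiring $\Q(J|U)\subseteq\Q(J)$ for \emph{all} $U$ gives the domain-distinct-monotone queries of \citet{AKNZ16}. Example~\ref{ex:allpred} shows that local monotonicity is strictly weaker, since a new unreachable predecessor can remove an answer. $(ii)$ Guarded programs with recursion only in the last stratum, the \emph{recursion-delimited} ones of \citet{IT18}, are locally monotone. The set $M$ is closed and each of its intensional facts is the head of a firing rule, so it agrees with $\Pi(J|U)$ on the non-recursive strata. Being closed, it then contains the least fixpoint of the last stratum.

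\subsection{Covers and Gluing}

Both directions of the dichotomy use two ways of building instances with a known model. The first is an instance of invariance under guarded bisimulation \citep{ANB98}.

\begin{definition}
A map $\pi:\adom(\hat I)\to\adom(I)$ is a \emph{cover} of $I$ by $\hat I$ if:
\begin{description}
\item[C1] for every bag $\hat g$ of $\hat I$, the map $\pi$ is injective on $\hat g$ and $\pi(\hat I|\hat g)=I|\pi(\hat g)$; and
\item[C2] if $\hat c$ is a nonempty subset of a bag of $\hat I$, and $g\supseteq\pi(\hat c)$ is a bag of $I$, then $\hat I$ has a bag $\hat g\supseteq\hat c$ with $\pi(\hat g)=g$.
\end{description}
\end{definition}

\begin{lemma}\label{lm:cover}
Let $\pi$ be a cover of $I$ by $\hat I$, and $\hat F$ a fact inside a bag of $\hat I$. Then $\hat F\in\Pi(\hat I)$ iff $\pi(\hat F)\in\Pi(I)$.
\end{lemma}

\begin{proof}
Let $\hat M$ consist of the facts $\hat F$ inside bags of $\hat I$ with $\pi(\hat F)\in\Pi(I)$. We check~\eqref{eq:stable}. By C1, $\edb(\hat M)=\hat I$, and $\pi$ maps $\hat M|\hat g$ isomorphically onto $\Pi(I)|\pi(\hat g)$ for each bag $\hat g$. A ground rule that fires in $\hat M$ lies inside the bag of its guard, so $\hat M$ is closed.

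We show that each $\hat F\in\hat M$ is in $\cl_{\hat M}(\hat I)$, by induction on the stage at which $\pi(\hat F)$ enters $\cl_{\Pi(I)}(I)$. Extensional facts are in $\hat I$. Otherwise take the ground rule that derives $\pi(\hat F)$, and let $g$ be the bag of its guard. By C2 there is a bag $\hat g\supseteq\adom(\hat F)$ with $\pi(\hat g)=g$. The copy of the rule inside $\hat g$ fires in $\hat M$ and has head $\hat F$, and the induction hypothesis applies to its positive body facts.
\end{proof}

The second construction supplies missing derivations by attaching further input.

\begin{lemma}\label{lm:glue}
Let $K$ be a finite closed set of facts. Let $(c_e,J_e)$ be finitely many pairs, each consisting of a finite set of values and an input instance, such that $\Pi(J_e)|c_e=K|c_e$. Assume that the values of $J_e$ outside $c_e$ are \emph{private}: they occur neither in $K$ nor in another pair. If
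\[
K\subseteq\cl_K\Bigl(\edb(K)\cup\bigcup\nolimits_e K|c_e\Bigr),
\]
then $B=\edb(K)\cup\bigcup_eJ_e$ satisfies $\Pi(B)=K\cup\bigcup_e\Pi(J_e)$. The facts of $\Pi(B)$ without private values are exactly those of $K$.
\end{lemma}

\begin{proof}
Put $M=K\cup\bigcup_e\Pi(J_e)$, so that $\edb(M)=B$. A fact of $\Pi(J_e)$ without private values lies inside $c_e$, and hence belongs to $K$. Thus the facts of $M$ without private values are those of $K$. It follows that the restriction of $M$ to $c_e\cup\adom(J_e)$ is $\Pi(J_e)$.

The guard of a ground rule that fires in $M$ belongs to $K$ or to some $J_e$. By the previous paragraph, a ground rule therefore fires in $M$ iff it fires in $K$ or in some $\Pi(J_e)$. So $M$ is closed, and $\cl_M(B)$ contains every $\Pi(J_e)$. In particular $\cl_M(B)$ contains every $K|c_e$, and then it contains $K$ by hypothesis. Now apply~\eqref{eq:stable}.
\end{proof}

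Taking $K$ and all $c_e$ empty shows that guarded queries distribute over components. Theorem~\ref{th:power} thus applies to all of them.

\section{Queries Computable with Linear Communication}\label{sec:upper}

The specification of this section does not evaluate the strata in order. It keeps, for every bag, a list of the ways in which the final model might look on that bag. Entries are crossed out when they are found to be impossible, and an answer is output when all remaining entries agree on it. Communication is linear because each entry is crossed out at most once. The main task is to prove that, for a locally monotone program, enough entries get crossed out.

\subsection{Eliminating Tiles}

A \emph{tile} is a set $\tau=\Pi(J)|g$, where $J$ is any input instance and $g$ is a bag of $J$. Thus $\tau$ is closed, $\adom(\tau)=g$, and some extensional fact of $\tau$ contains all the values of $g$. Up to renaming, $\Pi$ has finitely many tiles.

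Fix an input $I$. A \emph{candidate} is a tile $\tau$ such that $\adom(\tau)$ is a bag of $I$. There are $O(m)$ candidates. For a set $S$ of candidates and a value $v$, let $D_v(S)$ be the least set of pairs with the following property.
\begin{quote}
Let $\sigma\in S$, and let a ground rule fire in $\sigma$ whose head $F$ contains $v$. Suppose that $(G,\sigma|\adom(G))\in D_v(S)$ for each of its positive intensional body facts $G$ that contain $v$. Then $(F,\sigma|\adom(F))\in D_v(S)$.
\end{quote}
Informally, $D_v(S)$ records the facts about $v$ that can be derived using tiles from $S$, when facts not about $v$ are taken on trust.

\begin{definition}
A value $v\in\adom(\tau)$ \emph{accepts} a candidate $\tau$ with respect to $S$ if:
\begin{description}
\item[A1] $\edb(\tau)$ and $I|\adom(\tau)$ have the same facts containing $v$;
\item[A2] for every bag $g$ of $I$ with $v\in g$, some $\sigma\in S$ with $\adom(\sigma)=g$ has the same restriction to $g\cap\adom(\tau)$ as $\tau$; and
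\item[A3] $(F,\tau|\adom(F))\in D_v(S)$ for every intensional fact $F\in\tau$ that contains $v$.
\end{description}
\end{definition}

Let $S_0$ be the set of all candidates. Let $S_{t+1}$ consist of the tiles of $S_t$ that are accepted, with respect to $S_t$, by all their values. The sequence decreases to a set $S_\infty$, in which every tile is accepted by all its values with respect to $S_\infty$.

\begin{lemma}\label{lm:sound}
For every bag $g$ of $I$, the tile $\Pi(I)|g$ belongs to $S_\infty$.
\end{lemma}

\begin{proof}
Let $T$ be the set of these tiles. Acceptance is preserved when $S$ grows. It therefore suffices to show that each tile of $T$ is accepted by its values with respect to $T$. Conditions A1 and A2 are immediate. For A3, induction on the construction of $\cl_{\Pi(I)}(I)$ gives $(F,\Pi(I)|\adom(F))\in D_v(T)$ for every intensional $F\in\Pi(I)$ that contains $v$.
\end{proof}

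\subsection{Realizing the Surviving Tiles}

The tiles of $S_\infty$ need not fit together into a model on $I$. We show that they do fit together on a finite cover of $I$. The cover is built with the valuation functions of \citet{HKN22}.

\begin{lemma}\label{lm:complete}
Let $\Pi$ be locally monotone. If $F\in\Q(I)$, $\tau\in S_\infty$ and $F$ lies inside $\adom(\tau)$, then $F\in\tau$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the set of all facts over the schema of $\Pi$ that lie inside $\adom(I)$. We use the pairs $(v,\chi)$, with $v\in\adom(I)$ and $\chi:\Phi\to\{0,1\}$, as new values, and put $\pi(v,\chi)=v$. A set $\hat c$ of new values is \emph{transversal} if $\pi$ is injective on it. Its \emph{type} is
\[
\tp(\hat c)=\Bigl\{G\in\Phi:\ \adom(G)\subseteq\pi(\hat c)\ \text{ and }\sum_{(v,\chi)\in\hat c,\ v\in\adom(G)}\chi(G)\ \text{ is odd}\Bigr\}.
\]
If $\hat c\subseteq\hat g$ are transversal, then $\tp(\hat c)=\tp(\hat g)|\pi(\hat c)$. Call a transversal set $\hat g$ \emph{good} if $\tp(\hat g)\in S_\infty$ and $\adom(\tp(\hat g))=\pi(\hat g)$. We have the following extension property.
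\begin{quote}
$(*)$ Let $\hat c$ be transversal, possibly empty. If $\sigma\in S_\infty$, $\pi(\hat c)\subseteq\adom(\sigma)$ and $\sigma|\pi(\hat c)=\tp(\hat c)$, then some good set $\hat g\supseteq\hat c$ has type $\sigma$.
\end{quote}
To prove it, add one pair $(v,\chi_v)$ for each $v\in\adom(\sigma)\setminus\pi(\hat c)$. Every fact $G$ inside $\adom(\sigma)$ but not inside $\pi(\hat c)$ contains such a $v$, and the bit $\chi_v(G)$ can be chosen to give $G$ the required parity. Different facts use different bits.

Let $K$ consist of the facts $\hat G$ that lie inside a good set and satisfy $\pi(\hat G)\in\tp(\adom(\hat G))$. For every good $\hat g$, the map $\pi$ is an isomorphism from $K|\hat g$ onto the tile $\tp(\hat g)$. Put $\hat I=\edb(K)$ and $U=\adom(K)$. Every good set is a bag of $\hat I$, and every bag of $\hat I$ is contained in a good set. We establish three claims.

\smallskip\noindent\emph{The map $\pi$ is a cover of $I$ by $\hat I$.} Applying A1 to all values of a tile $\sigma\in S_\infty$ gives $\edb(\sigma)=I|\adom(\sigma)$. This yields C1. For C2, let $\hat c$ be a nonempty subset of a good set $\hat g_0$, and let $g\supseteq\pi(\hat c)$ be a bag of $I$. Apply A2 to $\tp(\hat g_0)$ and any $v\in\pi(\hat c)$. We obtain $\sigma\in S_\infty$ with $\adom(\sigma)=g$ and $\sigma|\pi(\hat c)=\tp(\hat c)$, and $(*)$ gives the required bag.

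\smallskip\noindent\emph{There is an input $J$ with $\Pi(J)|U=K$.} A ground rule that fires in $K$ lies inside a good set, so $K$ is closed. For each good $\hat g$, the set $K|\hat g$ is a tile. Hence $K|\hat g=\Pi(J_{\hat g})|\hat g$ for some $J_{\hat g}$, whose other values we may take to be private. Since $K$ is the union of the sets $K|\hat g$, Lemma~\ref{lm:glue} provides $J$. Note that $J|U=\hat I$.

\smallskip\noindent\emph{The set $U$ is locally founded in $J$.} Fix $\hat v\in U$, let $v=\pi(\hat v)$, and put
\[
Y=\cl_K\bigl(\hat I\cup\{\hat G\in K:\hat v\notin\adom(\hat G)\}\bigr).
\]
We prove the following by induction on the construction of $D_v(S_\infty)$: if $\hat G\in K$ contains $\hat v$ and $(\pi(\hat G),\tp(\adom(\hat G)))\in D_v(S_\infty)$, then $\hat G\in Y$. Suppose that this pair was added because of a tile $\sigma$ and a ground rule $\rho$. By $(*)$, some good set $\hat g\supseteq\adom(\hat G)$ has type $\sigma$. The copy of $\rho$ inside $\hat g$ fires in $K$ and has head $\hat G$. Each of its positive body facts is extensional, or avoids $\hat v$, or is in $Y$ by the induction hypothesis. So $\hat G\in Y$, which completes the induction. By A3, the statement just proved applies to every intensional fact of $K$ that contains $\hat v$. Hence $K\subseteq Y$.

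\smallskip
Finally, use $(*)$ to choose a good set $\hat g$ of type $\tau$, and let $\hat F$ be the copy of $F$ inside it. Lemma~\ref{lm:cover} gives $\hat F\in\Q(\hat I)=\Q(J|U)$. Local monotonicity gives $\hat F\in\Q(J)$. Thus $\hat F\in K|\hat g$, that is, $F\in\tau$.
\end{proof}

The cover is used only in the proof; the network never builds it. We can now give the specification (Contribution 2).

\begin{proposition}\label{pr:linear}
The query of a locally monotone guarded program is computed at cost $O(m)$ by an oblivious, restricted, inflationary \dlneg{}-specification.
\end{proposition}

\begin{proof}
Round $0$ is the shuffle of Theorem~\ref{th:power}. It gives the owner of each value $v$ all input facts containing $v$, and hence all candidates containing $v$. We maintain the invariant that in round $t+1$ this owner knows which of those candidates are in $S_t$. Conditions A1--A3 at $v$ depend on nothing else. For each $\tau\in S_t$ that contains $v$ and is not accepted by it, the owner sends a \emph{report} $(u,\tau)$, with key $u$, for every $u\in\adom(\tau)$. Reports are stored, and a candidate counts as eliminated once it has been reported. This preserves the invariant.

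In round $t+1$, the owner of $v$ outputs a $\Goal$ fact $F$ containing $v$ if, for some bag $g\supseteq\adom(F)$, every $\tau\in S_t$ with $\adom(\tau)=g$ contains $F$. By Lemma~\ref{lm:sound}, only facts of $\Q(I)$ are output. By Lemma~\ref{lm:complete}, all of them are output once $S_t=S_\infty$.

A report is encoded by listing $u$ and then the values of $\tau$ in some order, under a relation name that describes $\tau$ relative to that order. To remain generic, it is sent for all orders. A tile is reported in at most one round. If $a$ is the largest input arity, the cost is therefore at most $am+a\cdot a!\cdot|S_0|=O(m)$.

The finitely many shapes of tiles are built into the transducer. The sets $D_v(S_t)$ are defined by positive recursion over the remaining candidates, with $v$ as a parameter, and all other local steps are first-order. So the local queries can be written in stratified \dlneg.
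\end{proof}

\section{Queries Requiring Nearly Quadratic Communication}\label{sec:lower}

For the lower bound we arrange the input in a ring of logarithmically many wide levels. The network must distinguish this ring from a long strip, which might have something attached at its far end. To do so, it has to send a fact that mentions two distant levels. The ring is so symmetric that a generic specification cannot send just one such fact. It must send one for every pair of positions on the two levels.

\subsection{Rings, Strips and Obstructions}

Fix $w\ge2$. Let $P$ be the undirected graph on $\mathbb Z\times\{0,1\}^w$ in which $(i,x_1x_2\cdots x_w)$ is adjacent to $(i+1,x_2\cdots x_wb)$ for $b\in\{0,1\}$. We call $i$ the \emph{level} and $x$ the \emph{word} of a vertex $(i,x)$, and put $o=(0,0^w)$. The \emph{strip} $P^{[L]}$ is the subgraph on the levels $-L,\dots,L$. For $r\ge3$, the \emph{ring} $P^r$ is obtained by reading levels modulo $r$. The rings are the $4$-regular graphs of \citet{PX89}.

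Shifting all levels by the same amount is an automorphism of $P$. For each $s\in\{0,1\}^{\mathbb Z}$, so is
\[
\alpha_s(i,x)=(i,\ x\oplus s_{i+1}s_{i+2}\cdots s_{i+w}).
\]
On two levels that are at least $w$ apart, $\alpha_s$ uses disjoint parts of $s$. It can therefore change the words on these two levels independently.

Let $X$ be a set of facts and $H$ a graph. We regard the pairs $(v,z)$, with $z$ a vertex of $H$, as values. For a map $\varphi$ from values to vertices, $F^\varphi$ is the fact $F$ with each $v$ replaced by $(v,\varphi(v))$. If $\varphi$ is constantly $z$, we write $F^z$. Define
\[
X\otimes H=\{F^\varphi: F\in X,\ \varphi(\adom(F))\text{ is one vertex or two adjacent vertices of }H\}.
\]
A value $(v,z)$ inherits the level and the word of $z$. For a fixed nonempty instance $I$, the instance $I\otimes P^r$ has $\Theta(r2^w)$ facts, and its degree is bounded independently of $r$ and $w$.

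The next definition makes sense for every query, guarded or not.

\begin{definition}\label{df:obs}
Let $I$ be an input instance and $F$ a fact inside $\adom(I)$. The pair $(I,F)$ is an \emph{obstruction} for a query $\Q$ if, for every $w\ge2$:
\begin{description}
\item[O1] $F^o\in\Q(I\otimes P^r)$ for all $r\ge3$; and
\item[O2] for all $L\ge1$ there is an instance $B\supseteq I\otimes P^{[L]}$ with $F^o\notin\Q(B)$, whose additional facts contain only values of level $L$ and fresh values.
\end{description}
\end{definition}

\begin{example}\label{ex:tcobs}
The query of Example~\ref{ex:tc} has the obstruction given by $F=\Goal(a,c)$ and
\[
I=\{E(a,b),E(b,a),E(c,d),E(d,c),T(a,c)\}.
\]
In $I\otimes P^r$, no $E$-path leads from a copy of $a$ to a copy of $c$, so O1 holds. For O2, add $E((a,z),(c,z))$ for all vertices $z$ of level $L$. An $E$-path now runs from $(a,o)$ up to level $L$ and back down to $(c,o)$.
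\end{example}

\begin{lemma}\label{lm:obs}
If a guarded program is not locally monotone, then its query has an obstruction.
\end{lemma}

\begin{proof}
Let $U$ be locally founded in $J$, and let $F\in\Q(J|U)\setminus\Q(J)$. Put $I=J|U$ and $M=\Pi(J)|U$. We show that $(I,F)$ is an obstruction. Call a map $\psi$ from $U$ to the vertices of a graph $H$ \emph{narrow} if its image is one vertex or two adjacent ones. By the definition of the product:
\begin{quote}
$(**)$ For narrow $\psi$, the map $u\mapsto(u,\psi(u))$ is an isomorphism from $M$ onto the restriction of $M\otimes H$ to $\{(u,\psi(u)):u\in U\}$.
\end{quote}
Every fact of $M\otimes H$ lies inside such a set, and $\edb(M\otimes H)=I\otimes H$.

The projection $(v,z)\mapsto v$ is a cover of $I$ by $I\otimes P^r$. Condition C1 follows from $(**)$. For C2, place the missing values of $g$ on a vertex already used by $\hat c$. As $F$ lies inside a bag of $I$, the fact $F^o$ lies inside a bag of $I\otimes P^r$. Lemma~\ref{lm:cover} now gives O1.

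For O2, let $K=M\otimes P^{[L]}$. It is closed, by $(**)$ and guardedness. For each vertex $z$ of level $L$, put $c_z=U\times\{z\}$. Let $J_z$ be a copy of $J$ in which each $u\in U$ becomes $(u,z)$ and all other values are private. Then $\Pi(J_z)|c_z=K|c_z$. To apply Lemma~\ref{lm:glue}, we must show that $K$ is contained in
\[
Y=\cl_K\Bigl(\edb(K)\cup\bigcup\nolimits_zK|c_z\Bigr).
\]

Take $G^\varphi\in K$. Let $i$ be the least level of its values, and $n$ the number of its values on that level. We use downward induction on $i$ and, for fixed $i$, upward induction on $n$. If $i=L$, then $\varphi$ is constant, because no edge joins two vertices of one level. So $G^\varphi$ belongs to some $K|c_z$.

Let $i<L$. The image of $\varphi$ has exactly one vertex $y$ of level $i$. Let $y'$ be its other vertex if there is one, and otherwise any neighbor of $y$ of level $i+1$. Extend $\varphi$ from $\adom(G)$ to a narrow map $\psi$ by sending all other values of $U$ to $y'$. Exactly $n$ values are mapped to $y$; choose one of them, $v$. By local foundedness at $v$ and by $(**)$, the fact $G^\varphi$ is derivable in $K$ from $\edb(K)$ and the facts $G_1^\psi$ with $G_1\in M$ and $v\notin\adom(G_1)$. Each of these has no value below level $i$ and fewer than $n$ values on level $i$. They are in $Y$ by induction, and hence so is $G^\varphi$.

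Lemma~\ref{lm:glue} thus applies to $B=(I\otimes P^{[L]})\cup\bigcup_zJ_z$. Since $F\notin M$, we have $F^o\notin K$, and so $F^o\notin\Pi(B)$.
\end{proof}

\subsection{From Obstructions to Communication}

The next proposition turns an obstruction into a lower bound (Contribution 3). The local queries may be arbitrary generic mappings, and the input may start out already shuffled.

\begin{proposition}\label{pr:lower}
Let an oblivious restricted specification compute a query with an obstruction $(I,F)$, and let $w\ge2$. Run it on $I\otimes P^r$, with each input fact placed at the owners of its values.
\begin{enumerate}
\item[(a)] Let $p\ge2$, $\ell=\lceil 2w/(p-1)\rceil$ and $r=p\ell$. Use $p$ nodes, and hash the values of level $i\in\{0,\dots,r-1\}$ to node $\lfloor i/\ell\rfloor$. Then in some round every node receives at least $4^w$ facts from other nodes.
\item[(b)] Let $r=2w+1$, and let $h$ be injective on the input values. Then in some round at least $r4^w$ distinct facts pass between different nodes.
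\end{enumerate}
These facts are sent before the round in which the output becomes complete.
\end{proposition}

\begin{proof}
In case (b), put $\ell=1$ and ignore the nodes that own no input value, since they never send, receive or output anything. In both cases, $\ell$ divides $r$ and $r\ge\ell+2w$.

We compare the given \emph{ring run} with an auxiliary \emph{unrolled run} on the infinite input $I\otimes P$. In case (a), the unrolled run has a node for each $j\in\mathbb Z$, owning the levels $j\ell,\dots,j\ell+\ell-1$. In case (b), it has one node for each value. Input facts are again placed at the owners of their values. The \emph{home} of a node is the interval of $\ell$ levels on which its values lie. The \emph{span} of a fact is the largest difference between the levels of its values. A node \emph{knows} a value if the value occurs in its input fragment or in one of its inboxes so far. It can store, send and output only values that it knows. Because the specification is restricted, \emph{every fact that a node receives contains a value that it owns}.

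\smallskip\noindent\emph{Step 1: information travels a bounded distance in bounded time.} Put $d_0=1$ and $d_{t+1}=2d_t+\ell$. In round $t$, a node knows only values within $d_t$ levels of its home. This holds for $t=0$ because input facts have span at most $1$. If it holds for $t$, then a fact sent in round $t$ has span at most $d_{t+1}$ and contains a value from the receiver's home, so it holds for $t+1$. Moreover, the homes of the sender and the receiver are at most $d_t$ levels apart. In particular all states and inboxes are finite, and the unrolled run is well defined.

\smallskip\noindent\emph{Step 2: the unrolled run never outputs $F^o$.} Suppose that a node outputs $F^o$ in round $T$. Take $B$ from O2 for a large $L$, and assign level $L$ to its fresh values. Distribute and hash $B$ by the rules of the unrolled run, with the same homes, keeping only the nodes that own a value of $B$. This is a finite configuration, and Step 1 applies to it too.

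Put $\lambda_0=1$ and $\lambda_{t+1}=\lambda_t+d_t+\ell$. We claim that a node whose home is contained in $[-L+\lambda_t,L-\lambda_t]$ has the same state and inbox in round $t$ of the two runs. For $t=0$, its input fragments coincide. For the induction step, consider a node whose home is contained in the interval for $t+1$. By Step 1, in either run, this node and all nodes that can send to it in round $t$ have their homes in the interval for $t$. This proves the claim. For large $L$, the run on $B$ therefore outputs $F^o\notin\Q(B)$, a contradiction.

\smallskip\noindent\emph{Step 3: the unrolled run is symmetric.} Let $\Gamma$ be the group generated by the maps $\alpha_s$ and the shift by $\ell$ levels. It acts on values $(v,z)$ through $z$, preserves $I\otimes P$, and permutes the nodes compatibly with ownership. By genericity and induction on rounds, for every $\gamma\in\Gamma$ the state, inbox and sent facts of node $\gamma j$ are the images under $\gamma$ of those of node $j$.

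\smallskip\noindent\emph{Step 4: a fact of large span must be sent.} Call a fact \emph{long} if its span is at least $w$. Let $t^*$ be the first round of the unrolled run in which a long fact is sent to a node other than its sender, or $\infty$ if there is none. Up to and including round $t^*$, each node knows only values within $w-1$ levels of its home. Indeed, input facts and facts from other nodes are not long, and facts that a node sends to itself teach it no new values. The known values thus lie on at most $\ell+2w-2\le r$ consecutive levels. So the map $\pi$ that reduces levels modulo $r$ is injective on the values known to any one node.

The map $\pi$ also sends the nodes of the unrolled run onto those of the ring run, compatibly with ownership. We claim that in each round $t\le t^*$ the state, inbox, sent facts and output of $\pi(j)$ are the images under $\pi$ of those of $j$. The input fragments correspond by construction. If the state and the inbox correspond in round $t$, then they are isomorphic by injectivity, and genericity gives the same correspondence for the results of the transition.

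It remains to check the next inbox. A delivery in the unrolled run clearly projects to a delivery in the ring run. Conversely, suppose that $\pi(j)$ receives $\pi(G)$, where $G$ was sent in the unrolled run. Then a key value of $G$ is owned by a node that differs from $j$ by a shift by a multiple of $r$. By Step 3, the corresponding shift of $G$ is also sent. That fact is delivered to $j$ and has image $\pi(G)$. This proves the claim.

By O1, some node $\pi(j)$ of the ring run outputs $F^o$, say first in round $T$. Suppose that $T\le t^*$. Then $j$ outputs a fact whose image is $F^o$. The levels of its values are multiples of $r$ and lie among at most $r$ consecutive levels, so they are all equal. The fact is thus a shift of $F^o$ by a multiple of $r$. By Step 3 the unrolled run also outputs $F^o$, contradicting Step 2. Hence $t^*<T$.

\smallskip\noindent\emph{Step 5: counting.} Let $j$ send a long fact $G$ to $j'\ne j$ in round $t^*$. By Steps 3 and 4, for every $\gamma\in\Gamma$, node $\pi(\gamma j)$ sends $\pi(\gamma G)$ to $\pi(\gamma j')$ in round $t^*$ of the ring run. These two nodes are different. Otherwise, the key value of $\gamma G$ owned by $\gamma j'$ would have the same image under $\pi$ as a value owned by $\gamma j$. Both values are known to $\gamma j$, which contradicts injectivity.

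Fix two positions of $G$ whose levels differ by at least $w$. As $s$ varies, the words of $\alpha_sG$ in these positions take all $4^w$ combinations, and $\pi$ does not change words. So there are at least $4^w$ distinct facts $\pi(\alpha_sG)$. In case (a), every $\alpha_s$ fixes every node, so all these facts go to $\pi(j')$. Shifts by multiples of $\ell$ give the same conclusion for each of the $p$ nodes. In case (b), the shifts by $0,\dots,r-1$ put the first chosen position on $r$ different levels of the ring, which gives $r4^w$ distinct facts.
\end{proof}

\section{The Dichotomy}\label{sec:dich}

\subsection{Linear or Nearly Quadratic}

\begin{theorem}\label{th:main}
Let $\Pi$ be a guarded stratified program without constants or nullary relations, and let $\Q$ be its query.
\begin{enumerate}
\item If $\Pi$ is locally monotone, then an oblivious restricted specification computes $\Q$ at cost $O(m)$ in every configuration.
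\item Otherwise, an oblivious restricted specification computes $\Q$ at cost $O(m^2)$ in every configuration. Moreover, for every oblivious restricted specification computing $\Q$:
\begin{enumerate}
\item there are arbitrarily large inputs of bounded degree, and configurations, on which its cost is $\Omega(m^2/\log m)$; and
\item for every fixed $p\ge2$, there are arbitrarily large inputs of bounded degree, and configurations of $p$ nodes owning equally many input values, on which every node receives $\Omega(m^2/\log^2m)$ facts from other nodes in one round.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Proposition~\ref{pr:linear} and Theorem~\ref{th:power}. For the lower bounds, apply Lemma~\ref{lm:obs} and Proposition~\ref{pr:lower}. In case (b) of that proposition $r=2w+1$, and in case (a) $2w<r\le4w+p$. In both cases $m=\Theta(w2^w)$. Hence $r4^w=\Theta(m^2/\log m)$ and $4^w=\Theta(m^2/\log^2m)$.
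\end{proof}

In particular, local monotonicity depends only on the query, and not on the guarded program that expresses it. Since Proposition~\ref{pr:lower} does not assume guardedness, Example~\ref{ex:tcobs} also settles the query with which we began.

\begin{corollary}
All the bounds of Theorem~\ref{th:main}(2) hold for the query of Example~\ref{ex:tc}.
\end{corollary}

\subsection{Deciding Local Monotonicity}

We use two published results (Contribution 4). First, containment of GN-Datalog queries over finite instances is in \textsc{2ExpTime} \citep[Section 6]{BCO12}. Such a query is a union of conjunctive queries over a stratified program with the following property: in each rule, the head and every negated atom each have their variables covered by one positive body atom over an input or lower-stratum relation. Second, the guarded fragment of relational first-order logic has the finite model property, and its satisfiability problem is \textsc{2ExpTime}-hard \citep{Gra99}.

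\begin{theorem}\label{th:decide}
Deciding whether a given guarded program is locally monotone is \textsc{2ExpTime}-complete.
\end{theorem}

\begin{proof}
For membership, represent $U$ by a new unary input relation. Values of $U$ outside $\adom(J)$ have no effect on Definition~\ref{df:lm}. We extend $\Pi$ by polynomially many guarded rules. First add a copy of $\Pi$ with primed intensional relations, in which every variable is required to be in $U$. It computes $\Pi(J|U)$.

Next, for each intensional relation $R$ of $\Pi$ and each position $i$, add a relation $R_i$. It will hold of $\bar u$ iff $R(\bar u)$ belongs to the closure in Definition~\ref{df:lm} for $v=u_i$. Take a rule of $\Pi$ with head $R(\bar x)$, guard $\beta$ and variables $\bar y$. Add a rule with head $R_i(\bar x)$ whose body consists of the original body, the atoms $U(y)$ for $y\in\bar y$, and one atom $W(\bar y)$ for each positive intensional body atom $A(\bar z)$ and each position $k$ of that atom. Each such $W$ is a new relation, defined by
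\[
W(\bar y)\leftarrow\beta,\neg\mathit{Eq}(z_k,x_i).\qquad W(\bar y)\leftarrow\beta,A_k(\bar z).
\]
Here $\mathit{Eq}$ is defined by $\mathit{Eq}(x,x)\leftarrow U(x)$. The rule for $R_i$ says that the original rule fires in $M$, and that each positive intensional body fact containing $x_i$ is already in the closure for $x_i$. So the relations $R_i$ have the intended meaning.

Now $\Pi$ is locally monotone iff the Boolean query $\exists\bar x\,(\Goal'(\bar x)\wedge\neg\Goal(\bar x))$ is contained in
\[
\bigvee_{R,i}\exists\bar x\,\Bigl(R(\bar x)\wedge\bigwedge\nolimits_kU(x_k)\wedge\neg R_i(\bar x)\Bigr),
\]
which states that $U$ is not locally founded. Both are GN-Datalog queries of polynomial size.

For hardness, let $\phi$ be a guarded sentence. After adding a unary relation for the domain, we may assume that all its guards are relational atoms. Give every relational atom the same new first argument $z$. Translate the subformulas bottom-up into intensional relations, using the guard of the nearest enclosing quantifier as the guard of the rules. At the top level, use a new atom $V(z)$ as the guard. This yields, in polynomial time, a non-recursive guarded program with a relation $T$ such that $T(z)$ holds iff $V(z)$ holds and the facts with first argument $z$ satisfy $\phi$. Add the rules for $R$ from Example~\ref{ex:unreach}, over new relations $S$ and $E$, and the rule $\Goal(z)\leftarrow V(z),T(z),\neg R(z)$.

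If $\phi$ is unsatisfiable, the query is empty and the program is locally monotone. Otherwise, add a finite model of $\phi$, with fresh values and first argument $a$, to the instance $J$ of Example~\ref{ex:unreach}. Let $U$ contain all values except $s$. The facts of the non-recursive part are derived from $J|U$, while $R(a)$ and $R(b)$ are derived from each other. So $U$ is locally founded, and $\Goal(a)\in\Q(J|U)\setminus\Q(J)$. Hardness follows because \textsc{2ExpTime} is closed under complement.
\end{proof}

\stitle{Discussion}: The table summarizes the worst-case cost of guarded queries under oblivious specifications. The last column is the baseline of Section~\ref{sec:prelim}.

\begin{center}
\begin{tabular}{l|c|c|c}
 & Restricted, & Restricted, & With broadcast,\\
Program & any cluster & two nodes & two nodes\\\hline
Locally monotone & $O(m)$ & $O(m)$ & $\le 2m$\\
Not locally monotone & $\Omega(m^2/\log m)$, $O(m^2)$ & $\Omega(m^2/\log^2m)$, $O(m^2)$ & $\le 2m$
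\end{tabular}
\end{center}

Broadcast can save this much without ever being used. For Example~\ref{ex:unreach}, let the nodes propagate $R$ after the shuffle, and broadcast a nullary fact in each round in which they find a new $R$ fact. They apply the negation after the first silent round. The rings built from that example contain no source, so on them this specification broadcasts nothing and pays only for the shuffle. The nodes learn what they need from the absence of a message. This is the \emph{indirect} information flow of \citet[Section 5]{IT18}, and Theorem~\ref{th:main} shows that doing without it at the level of the cluster can cost an almost linear factor.

\stitle{Remark}: The lower bounds rest on the symmetry of the model. They do not cover transducers that read node identifiers, order the values or use constants. A constant key, for instance, would gather the whole input on one node at cost $m$. The two-node bound also uses the requirement that the same specification be correct on larger clusters. On the other hand, an adversarial hash function is not essential. A uniformly random $h$ from $n$ values to at least $n^2$ nodes is injective with probability at least $1/2$, and then Proposition~\ref{pr:lower}(b) applies. We make no claim about random hashing onto few nodes.

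\section{Comparison with Other Work}

The closest work is that of \citet{IT18}, who introduced the model and the notions of restricted and recursion-delimited query. They study which queries have restricted specifications, and leave efficiency for future work. Theorem~\ref{th:power} corrects their classification of connected queries. Theorem~\ref{th:main} recovers their intuition about negation after recursion as a statement about cost, although the boundary lies beyond the recursion-delimited programs, as Examples~\ref{ex:allpred} and~\ref{ex:pivot} show.

After the CALM theorem of \citet{ANV13}, \citet{ZGL12} and \citet{AKNZ16} showed that knowledge of the data distribution makes larger classes of queries coordination-free. The latter paper characterizes them by domain-distinct and domain-disjoint monotonicity. Among guarded queries, local monotonicity lies strictly between these two notions, by Examples~\ref{ex:unreach} and~\ref{ex:allpred}. \citet{AKNZ17} proved that connected \dlneg{} captures the \dlneg{} queries that distribute over components, and Theorem~\ref{th:power} gives an operational description of the same class. Recently, \citet{Hel26} extended the monotonicity criterion from programs to general specifications. These results concern the possibility of computing without coordination, whereas ours concern the amount of communication.

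\citet{KAK18} and \citet{NSSV19} analyze the correctness and boundedness of Datalog evaluation under given distribution policies. Our lower bounds range over all oblivious restricted specifications, including those unrelated to the rules of the program. In the massively parallel model, \citet{BKS17} prove tradeoffs between rounds and load. Their servers are not required to be generic, and with linear load one server can collect the input, so bounds like ours cannot hold there. \citet{GWW09} give upper bounds on the distributed evaluation of fixpoint queries when the queried graph is the network itself. \citet{Rei17} identifies a class of asynchronous finite-state distributed automata with the least-fixpoint fragment of the modal $\mu$-calculus. This is close in spirit to our linear case, but our nodes have unbounded memory and can address any value they have learned.

Several of our techniques have earlier sources. Lifting a run along a graph covering goes back to \citet{Ang80}. Its use against termination detection is developed by \citet{GMT10}, among others, and leads to impossibility results for anonymous networks. Here, nodes can exchange values and test them for equality, so detection is possible, and we use the covering to force a fact of large span. Symmetry has also given lower bounds on messages, notably the $\Omega(n\log n)$ bound of \citet{FL87} for comparison-based election in synchronous rings. That genericity can be expensive was shown for centralized computation by \citet{AV91}. The elimination of tiles is a variant of type elimination \citep{Pra79}. Extension properties of finite structures were used by \citet{Gra99} to build finite models of guarded sentences, and the parity construction in Lemma~\ref{lm:complete} is taken from \citet{HKN22}. To our knowledge, local monotonicity, its equivalence with linear communication, and the resulting gap are new.

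\section{Conclusions}

For oblivious hashing networks with generic local queries, every guarded stratified program can be evaluated without broadcast. The cost is linear if the program is locally monotone, and nearly quadratic in the worst case if it is not. The two cases can be told apart effectively. In the second case, on a cluster of fixed size, avoiding broadcast can be far more expensive than broadcasting the entire input.

Three questions remain open. Our bounds for the second case differ by a factor of $\log m$, and by $\log^2m$ on a fixed cluster. We do not know the expected cost under random hashing onto few nodes, where collisions can break the symmetry. Finally, obstructions give lower bounds for arbitrary queries, but our linear upper bound uses guardedness. A classification of all connected programs would have to account for the cost of joins as well.

\end{document}
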